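# The Price of Irrevocable Shapley Fairness in Online Data Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Parties who pool data for machine learning often contribute over many rounds and expect to be rewarded as they go. Payments and released models cannot be taken back, yet a party's Shapley value may fall when others contribute. Existing time-aware frameworks avoid this conflict by rewarding only at the end, or by being fair only on average over arrival orders. We determine the cost of resolving it. We give an online scheme for repeated data sharing that never lowers a reward, gives each of the $n$ parties at least its current Shapley value in every round, and retains the time-aware incentives of Chen et al. (2025). For every monotone valuation and any number of rounds, its total reward is at most $6(1+\varepsilon)n^{1/3}$ times the value of the pooled data. No scheme can guarantee a factor below $(2-o(1))n^{1/3}$. Equivalently, a mediator who may pay out only the value created can guarantee each party a $\Theta(n^{-1/3})$ fraction of its Shapley value, and no more. The optimal factor is exactly the harmonic number $H_n$ for submodular valuations, and is $\Theta(\log n+\min\{\sqrt{\eta n},n^{1/3}\})$ for valuations within $\eta$ of submodular. The main tool is a new maximal inequality for the Shapley value.

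## 1 Introduction

In *collaborative machine learning* (CML), parties such as hospitals or farms combine their data to obtain a better model than any of them could train alone. A mediator values the contributions, usually by the Shapley value [3, 4], and compensates each party with money or a model [2]. Chen et al. [1] observed that contributions arrive at different times and that early ones deserve more. They formulated eight incentives and gave two reward schemes that satisfy them.

Their schemes are *offline*: each party shares once, and rewards are decided after the collaboration closes. Many collaborations have no closing date. A hospital consortium, for example, receives new records every month, and its members need to be compensated along the way. Chen et al. leave this repeated, online setting open and doubt that their guarantees extend to it [1, Apps. A and C]. They also identify the obstacle: later contributions change the value of earlier ones, and distributed rewards are hard to recover [1, App. B]. **Can a mediator who never takes anything back give every party its Shapley value in every round and still reward early sharing? How much must it pay to do so?**

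We call the worst-case ratio of the total reward to the value created the *price of irrevocability*. An offline mediator has ratio $1$. An online mediator must pay each party the highest Shapley value it has ever had. Different parties can peak in different rounds, so the obvious bound is $n$. We show that **the price of irrevocability is $\Theta(n^{1/3})$ regardless of the number of rounds, and the time-aware incentives add arbitrarily little to it.**

| Valuation | Schedule | Optimal price |
|---|---|---|
| Monotone | Arbitrary | Between $(2-o(1))n^{1/3}$ and $6n^{1/3}$ |
| Superadditive | One-time | $\Theta(n^{1/3})$ |
| Within $\eta$ of submodular | Arbitrary | $\Theta(\log n+\min\{\sqrt{\eta n},\,n^{1/3}\})$ |
| Submodular | Arbitrary | Exactly $H_n=\sum_{k=1}^n 1/k$ |
| Monotone | One-time, random order | Between $H_n$ and $1+\ln n$, in expectation |

There are two challenges. The first is to *bound the sum of the peak Shapley values*. A party's Shapley value may rise and fall many times, and all we know is that every coalition's value grows. In Sec. 5, we show that this growth limits how much credit can move between parties. The second is to *pay close to these peaks while satisfying the incentives* of Sec. 4. Paying exactly the peaks fails the strict incentives, and a naïve bonus can exceed the value of the best available model. Sec. 6 gives a scheme that avoids both problems. Sec. 7 provides matching lower bounds and extends them to model rewards and to mediators who may occasionally reclaim rewards.

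## 2 Related Work

**Incentives for Early Arrival.** Ge et al. [5] study players who arrive once, with each gain in value divided immediately and irrevocably. They require the reward to equal the Shapley value on average over arrival orders, and show that some monotone games then admit no mechanism that encourages early arrival. Later work treats cost sharing [7], other participation axioms [8], and voluntary entry with signed payments [9]. Closest to our goal, Ge, Zhang and Zhao [6] minimize the expected squared distance to the Shapley value on the solvable 0-1 games. Our guarantee holds in every round of every schedule and for every monotone valuation. App. A gives a fuller comparison.

**Data Valuation over Time.** The federated Shapley value [10] adds up per-round contributions, and Raja and Grammatico [11] track a changing Shapley value with payoffs that can be revised. Sprumont [12] studies allocations that never decrease as players join, a property that the Shapley value has in convex games. When parties arrive one at a time, their Shapley values at arrival sum to the Hart–Mas-Colell potential [13]. The one-time case of our submodular bound is therefore the known harmonic bound on this potential, used for example in [14]. Bei et al. [15] study multiplicative Shapley guarantees in a static division problem without money. We know of no earlier sublinear upper bound or polynomial lower bound on the price for general monotone valuations.

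**Probabilistic Tools.** We use Owen's integral formula [16] and Harris's correlation inequality [17]. Our way of applying the latter follows Newman's covariance comparison [18]. The $n^{1/3}$ scale for the maximum of a random walk with parabolic drift is classical; see [19] and its references.

## 3 Problem Formulation

Let $N=\{1,\dots,n\}$ be the set of parties. Party $i$ owns a finite set $X_i$ of data batches. These sets are disjoint, although different batches may have the same content. A *valuation* $u$ assigns a value to each subset of $\bigcup_i X_i$. Throughout, $u(\emptyset)=0$ and $u$ is *monotone*: $u(D)\le u(D')$ whenever $D\subseteq D'$.

A *schedule* specifies the batches $D_i^0\subseteq D_i^1\subseteq\dots\subseteq X_i$ that party $i$ has shared by rounds $0,1,\dots$. In round $t$, the value of a coalition $C\subseteq N$ and the total value are
$$v^t(C)\triangleq u\Big(\bigcup_{i\in C}D_i^t\Big),\qquad V^t\triangleq v^t(N).$$
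A schedule is *one-time* if each party $i$ has a single batch, shared at its joining time $t_i$. This is the setting of [1].

A *game* is a monotone function $f:2^N\to\mathbb R$ with $f(\emptyset)=0$. A *chain* is a pointwise non-decreasing sequence of games. Every schedule produces a chain $v^0\le v^1\le\cdots$. Conversely, every finite chain arises in this way: let party $i$ share a batch $(i,t)$ in round $t$, and put $u(D)=\max_t v^t(\{i:(i,t)\in D\})$.

The Shapley value of party $i$ in $f$ is
$$\varphi_i(f)\triangleq\sum_{C\subseteq N\setminus\{i\}}\frac{|C|!\,(n-|C|-1)!}{n!}\big(f(C\cup\{i\})-f(C)\big).$$
In a game, these values are non-negative and sum to $f(N)$. We write $\varphi_i^t\triangleq\varphi_i(v^t)$. A party that has shared nothing has value $0$ and does not affect the values of the others.

In each round $T$, an *online scheme* uses only $v^0,\dots,v^T$ to decide the reward value $r_i^T$. This is either the total money paid to party $i$ so far or the value of the best model released to it.

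## 4 Incentives in Online Data Sharing

Write $i\succeq_t j$ if $v^t(C\cup\{i\})\ge v^t(C\cup\{j\})$ for all $C\subseteq N\setminus\{i,j\}$, and $i\succ_t j$ if at least one of these inequalities is also strict. Party $i$ *advances* its schedule if it switches to a schedule with $\hat D_i^t\supseteq D_i^t$ for all $t$ while the others keep theirs. Hats denote the resulting quantities.

The following conditions are required **in every round $T$** and for all distinct parties $i,j$. F1 to F8 extend those of [1] to repeated sharing, and $^{\#}$ marks the two that we add.

- **F1 Non-negativity.** $r_i^T\ge0$.
- **F2 Individual Rationality.** $r_i^T\ge v^T(\{i\})$.
- **F3 Symmetry.** If $i\succeq_t j$ and $j\succeq_t i$ for all $t\le T$, then $r_i^T=r_j^T$.
- **F4 Desirability.** If $i\succeq_t j$ for all $t\le T$ and $i\succ_t j$ for some $t\le T$, then $r_i^T>r_j^T$.
- **F5 Uselessness.** If $v^t(C\cup\{i\})=v^t(C)$ for all $C$ and all $t\le T$, then $r_i^T=0$.
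- **F6 Necessity.** If $v^T(C)=0$ whenever $\{i,j\}\not\subseteq C$, then $r_i^T=r_j^T$.
- **F7 Time-based Monotonicity.** If $i$ advances its schedule, then $\hat r_i^T\ge r_i^T$.
- **F8 Time-based Strict Monotonicity.** The inequality in F7 is strict if $\hat v^t\ne v^t$ for some $t\le T$ and $v^T(\{i\})<V^T$.
- **F9 Irrevocability$^{\#}$.** $r_i^{T+1}\ge r_i^T$.
- **F10 Shapley Guarantee$^{\#}$.** $r_i^T\ge\varphi_i^T$.

*Justification.* F7 rules out gains from delaying or withholding any part of one's data. F9 is called online individual rationality in [5]. F10 ensures that, whenever the collaboration stops, nobody holds less than an offline Shapley division would give it.

**Remark 4.1 (One-time sharing).** For a one-time schedule and $T\ge\max_i t_i$, F1 to F8 imply the conditions with the same numbers in [1]. Only F8 needs comment. Its hypothesis in [1] supplies a coalition $C$ of earlier parties with $v^T(C\cup\{i\})>v^T(C)+v^T(\{i\})$. Joining earlier then changes $v^{t_i-1}$, and $v^T(\{i\})<V^T$.

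**The Price of Irrevocability.** A scheme has *price* $P$ on a class of instances if $\sum_i r_i^T\le P\,V^T$ in every round of every instance in the class. The *optimal price* is the least price of a scheme satisfying F9 and F10. These two conditions force
$$r_i^T\ \ge\ M_i^T\triangleq\max_{t\le T}\varphi_i^t, \tag{1}$$
and $r_i^T=M_i^T$ satisfies both. The optimal price is therefore the supremum of $\sum_iM_i^T/V^T$.

**Failure of Existing Schemes.** Consider the following superadditive game, also used in [6]. A coalition has value $1$ if it contains party 1 and at least one of parties 2 and 3, and value $0$ otherwise. Let $t_1=t_2=0$ and $t_3=1$. The Shapley values move from $(\frac12,\frac12,0)$ to $(\frac23,\frac16,\frac16)$.

Rerunning either scheme of [1] in round 1 lowers party 2's reward, which violates F9. Dividing only each round's gain in value, as in [5, 6], leaves party 3 with nothing, so F10 fails by an unbounded factor. By (1), the mediator must pay at least $\frac23+\frac12+\frac16=\frac43$.

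## 5 Data Valuation in Online Data Sharing

Our main result bounds the peaks in (1) with no assumption beyond monotonicity.

**Theorem 5.1 (Maximal inequality).** *For every chain of games $v^0\le\dots\le v^T$ on $n$ parties,*
$$\sum_{i=1}^n\ \max_{t\le T}\ \varphi_i(v^t)\ \le\ 6\,n^{1/3}\,v^T(N).$$

The proof is in App. C.1. We sort the parties by the round in which they peak and cut them into blocks of size $m$. If all parties in a block peaked together, their peaks would sum to at most $V^T$. Correlation inequalities show that staggering the peaks gains at most another $V^T$, plus $\sqrt m$ times the growth of a weighted average of coalition values during the block. These growth terms telescope. The total is $O(n/m+\sqrt m)\,V^T$, which is smallest for $m\approx n^{2/3}$.

Additional structure lowers the price. A valuation is *submodular* if the gain from adding a batch never increases as the dataset grows. Information gain is an example when the batches are conditionally independent given the model parameters [20]. Validation accuracy is treated in [1] as approximately submodular. To make this precise, let $\eta\in(0,1]$. We call an instance *$\eta$-submodular* if, for each round $T$, some monotone submodular valuation differs from $u$ by at most $\eta V^T$ on all subsets of $\bigcup_iD_i^T$.

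**Theorem 5.2.** *In every round $T$:*

*(a) If $u$ is submodular, then $\sum_iM_i^T\le H_nV^T$.*

*(b) If the instance is $\eta$-submodular, then $\sum_iM_i^T\le\big(4H_n+5\pi\sqrt{\eta n+1}\big)V^T$.*

*(c) For any fixed $u$ and a one-time schedule with exchangeable random joining times, $\mathbb E\sum_iM_i^T\le(1+\ln n)\,\mathbb E V^T$.*

The proof is in App. C.2.

## 6 Online Time-Aware Reward Scheme

### 6.1 Peak Rewards with an Early-Sharing Bonus

Paying exactly $M_i^T$ ignores any improvement that does not set a new peak, so it fails F4 and F8. We add a bonus that responds to every round and shrinks as the reward approaches $V^T$.

**Theorem 6.1.** *Fix $\varepsilon\in(0,1)$. Let $A_i^T\triangleq\sum_{t=0}^T2^{-t-1}\varphi_i^t$ and*
$$r_i^T\triangleq M_i^T+\varepsilon A_i^T\Big(1-\frac{M_i^T}{V^T}\Big), \tag{2}$$
*with $r_i^T\triangleq0$ if $V^T=0$. For every monotone valuation, this online scheme satisfies F1 and F3 to F10. It satisfies F2 whenever $v^T$ is superadditive. Moreover,*
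$$M_i^T\le r_i^T\le\min\{(1+\varepsilon)M_i^T,\ V^T\}.$$
*In particular, its price is at most $6(1+\varepsilon)n^{1/3}$, and at most $(1+\varepsilon)H_n$ for submodular valuations.*

By (1), **the scheme pays each party within a factor $1+\varepsilon$ of the least amount that F9 and F10 allow, on every instance.** It needs no knowledge of future parties or of the number of rounds. The proof is in App. C.3.

The scope of F2 is the same as in [1], whose theorems assume superadditivity. For submodular valuations, [1] uses the dual condition $r_i^T\ge V^T-v^T(N\setminus\{i\})$. This follows from F10, because the right side is then party $i$'s smallest marginal contribution.

**Remark 6.2 (Efficient estimation).** For a horizon $T$, draw $\lceil n^2\ln(2n(T+1)/\delta)/(2\xi^2)\rceil$ random orders of $N$, independently of the schedule. In every round, replace $\varphi_i^t$ by the average marginal contribution over these same orders. The proofs of F1, F5, F7 and F9 apply to every draw. By Hoeffding's inequality, with probability at least $1-\delta$ all estimates are within $\xi V^t/n$. F10 then holds up to this error, and the price increases by at most $(1+\varepsilon)\xi$.

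### 6.2 Reward Realization

**Money.** A mediator without outside funding needs $\sum_ir_i^T\le V^T$. Given a bound on $n$, it can divide (2) by the price $P$. This preserves F1 and F3 to F9 and guarantees each party $\varphi_i^T/P$. Conversely, if an irrevocable scheme stays within this budget and guarantees $\alpha\varphi_i^T$, dividing it by $\alpha$ gives a scheme of price $1/\alpha$. The best achievable fraction $\alpha$ is therefore the reciprocal of the optimal price.

**Models.** Models can be copied, so they need no subsidy. For superadditive games, (2) lies between $v^T(\{i\})$ and $V^T$ and can serve as the target value for the realization methods in [1]. The price then measures distortion: party $i$'s share of the total reward is at least $1/P$ times its Shapley share.

## 7 Lower Bounds and Discussion

**Theorem 7.1.** *There are chains of 0-1 games on $n$ parties with $V^T=1$ and*
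$$\sum_iM_i^T\ge(2.04-o(1))\,n^{1/3}.$$

Theorem 5.1 is thus tight within a factor of $3$ for large $n$. The lower bound uses only (1), so it applies even to a mediator who knows the future. It also bounds the expected payment of a randomized scheme that satisfies F10 only in expectation. The proof is in App. D.1.

**Remark 7.2 (Other attribution rules).** No other linear rule that divides $f(N)$ and gives useless parties zero can avoid this bound. By Shapley's characterization [3], averaging such a rule over all relabelings of the parties gives $\varphi$. Some relabeling of the chain in Theorem 7.1 is therefore at least as costly for that rule.

**Theorem 7.3.** *Even for one-time schedules:*

*(a) The optimal price for superadditive valuations is $\Omega(n^{1/3})$.*

*(b) The optimal price for submodular valuations is at least $H_n$. A single valuation attains this bound for every order of one-by-one arrivals.*

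*(c) The optimal price for $\eta$-submodular instances is $\Omega(\log n+\min\{\sqrt{\eta n},n^{1/3}\})$, with an absolute implied constant.*

Together with Sec. 5, this establishes the table in Sec. 1. **Superadditivity, which suffices for the offline guarantees, does not improve the order of the online price.** Submodularity does, but an error of $\eta=n^{-1/3}$ already restores the worst case.

For model rewards, a mediator might try to dilute past overpayments by scaling up later rewards. This can save only a polylogarithmic factor. Let $R^t\triangleq\sum_jr_j^t$.

**Theorem 7.4 (Model rewards).** *Suppose a scheme satisfies F9 and, in every round with $V^t>0$,*
$$r_i^t\le V^t\le R^t\qquad\text{and}\qquad\frac{r_i^t}{R^t}\ge\frac1Q\cdot\frac{\varphi_i^t}{V^t}\qquad\text{for all }i.$$
*Then $Q=\Omega\big((n/\log^2n)^{1/3}\big)$, even on superadditive one-time instances. Scheme (2) meets these conditions with $Q=6(1+\varepsilon)n^{1/3}$.*

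The condition $V^t\le R^t$ holds, for example, whenever some party receives the best model.

Finally, a contract may allow a few *settlements*, which are rounds in which the mediator may lower rewards.

**Theorem 7.5 (Settlements).** *Suppose all values lie in $[0,1]$. Consider online schemes that satisfy F10 and lower rewards in at most $s$ rounds of their choice. The least worst-case value of $\max_tR^t$ among such schemes is*
$$\Theta\Big(1+\big(n/(s+1)^2\big)^{1/3}\Big).$$

Hence $\Theta(\sqrt n)$ settlements are necessary and sufficient for a constant budget. Theorems 7.3 to 7.5 are proved in App. D.2.

## 8 Conclusion

The time-aware incentives of [1] extend to repeated data sharing with irrevocable rewards, together with a Shapley guarantee in every round. The worst-case cost is a factor $\Theta(n^{1/3})$. It falls to $H_n$ for submodular valuations such as information gain, and our bounds are tight up to constants between these extremes. App. B discusses the limitations.

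## Appendix A: Key Differences with [1] and [5]

**Settings.** In both works each party contributes once. Rewards are decided offline in [1] and online in [5]. We allow repeated and simultaneous contributions and decide rewards online.

**Incentives.** The conditions in [1] do not include F9 or a quantitative Shapley guarantee. The framework of [5] includes F9, but its Shapley guarantee is an average, so a party may receive nothing in the order that actually occurs. F10 protects each party on the realized schedule.

**Solutions.** Mechanisms in [5] pay out exactly $V^T$ in every round. The example in Sec. 4 shows that this, together with F9, excludes any positive fraction of F10. A subsidy or a reserve is therefore unavoidable, and our results determine its size.

## Appendix B: Limitations

**Model.** Like [1], we assume a monotone valuation and do not address fabricated data or privacy. Theorem 5.1 applies to any process that generates a chain. F7 and F8 also assume that advancing one party's schedule leaves the others' contributions unchanged, which can fail for gradient updates in federated learning.

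**Guarantees.** The scaled-down scheme of Sec. 6.2 need not satisfy F2. Theorem 7.5 concerns the budget only and does not assert F7 or F8. We do not determine the leading constant in Theorem 5.1, and Theorem 7.4 leaves a gap of order $\log^{2/3}n$.

## Appendix C: Proofs of the Upper Bounds and Incentives

We identify a coalition $C$ with its indicator vector $x\in\{0,1\}^n$. For $p\in(0,1)$, let $\mathbb E_p$ denote expectation when each party belongs to $C$ independently with probability $p$. Define
$$\chi_i\triangleq\frac{x_i-p}{\sqrt{p(1-p)}},\qquad d\mu(p)\triangleq\frac{dp}{\sqrt{p(1-p)}},\qquad\Psi(f)\triangleq\int_0^1\mathbb E_p[f]\,d\mu(p).$$
The $\chi_i$ are independent with mean $0$ and variance $1$. The measure $\mu$ has mass $\pi$, so $0\le\Psi(f)\le\pi f(N)$ for every game $f$.

We use two classical facts. *Owen's formula* [16] states that, for any real function $f$ on coalitions,
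$$\varphi_i(f)=\int_0^1\mathbb E_p\big[f(C\cup\{i\})-f(C\setminus\{i\})\big]\,dp=\int_0^1\mathbb E_p[f\chi_i]\,d\mu(p). \tag{3}$$
The second equality follows by conditioning on the coordinates other than $i$. *Harris's inequality* [17] states that $\mathbb E_p[fg]\ge\mathbb E_p[f]\,\mathbb E_p[g]$ for all non-decreasing $f,g:\{0,1\}^n\to\mathbb R$.

**Lemma C.1 (Block inequality).** *Let $B=\{a+1,\dots,b\}\subseteq N$, and let $f_a\le f_{a+1}\le\dots\le f_b$ be games. Then*
$$\sum_{i\in B}\varphi_i(f_i)\le\sum_{i\in B}\big(\varphi_i(f_a)+\varphi_i(f_b)\big)+\sqrt{|B|}\,\big(\Psi(f_b)-\Psi(f_a)\big).$$

*Proof.* Fix $p$. With empty sums equal to $0$, put
$$S=\sum_{i\in B}\chi_i,\qquad Z=\max_{a<j\le b+1}\ \sum_{i=j}^{b}\chi_i.$$
Since $f_j-f_{j-1}\ge0$, summation by parts gives the pointwise bound
$$\sum_{i\in B}f_i\chi_i=f_aS+\sum_{j\in B}(f_j-f_{j-1})\sum_{i=j}^b\chi_i\ \le\ f_aS+(f_b-f_a)Z. \tag{4}$$

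The function $Z$ is non-decreasing in $x$, as a maximum of non-decreasing functions. So is
$$S-Z=\min_{a<j\le b+1}\ \sum_{i=a+1}^{j-1}\chi_i.$$
Harris's inequality and $\mathbb E_pS=0$ therefore give
$$\mathbb E_p[f_aZ]\ge\mathbb E_p[f_a]\,\mathbb E_p[Z],\qquad\mathbb E_p[f_b(S-Z)]\ge-\mathbb E_p[f_b]\,\mathbb E_p[Z].$$
The right side of (4) equals $(f_a+f_b)S-f_b(S-Z)-f_aZ$. Hence
$$\sum_{i\in B}\mathbb E_p[f_i\chi_i]\le\mathbb E_p[(f_a+f_b)S]+\mathbb E_p[Z]\;\mathbb E_p[f_b-f_a]. \tag{5}$$

To bound $\mathbb E_pZ$, use Lindley's recursion $Z_a=0$, $Z_k=\max\{0,Z_{k-1}+\chi_k\}$, which gives $Z_b=Z$. As $\chi_k$ is independent of $Z_{k-1}$,
$$\mathbb E_pZ_k^2\le\mathbb E_p(Z_{k-1}+\chi_k)^2=\mathbb E_pZ_{k-1}^2+1.$$
Thus $\mathbb E_pZ\le\sqrt{|B|}$. Substitute this in (5), integrate against $\mu$, and apply (3). ∎

**Corollary C.2.** *Let $f_0\le f_1\le\dots\le f_n$ be games and $m\ge1$ an integer. Put $K=\lceil n/m\rceil$, $b_k=\min\{km,n\}$ and $B_k=\{b_{k-1}+1,\dots,b_k\}$. Then*
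$$\sum_{i=1}^n\varphi_i(f_i)\le\sum_{k=1}^K\sum_{i\in B_k}\big(\varphi_i(f_{b_{k-1}})+\varphi_i(f_{b_k})\big)+\sqrt m\,\big(\Psi(f_n)-\Psi(f_0)\big). \tag{6}$$

*Proof.* Apply Lemma C.1 to each block and use $|B_k|\le m$. The increments of $\Psi$ are non-negative and telescope. ∎

### C.1 Proof of Theorem 5.1

For each party choose a round $\theta_i\le T$ with $M_i^T=\varphi_i^{\theta_i}$. Relabel the parties so that $\theta_1\le\dots\le\theta_n$. Apply (6) with $f_0=0$ and $f_i=v^{\theta_i}$.

In any one of these games, the Shapley values of a block sum to at most $V^T$, and in $f_0$ they sum to $0$. Therefore
$$\sum_iM_i^T\le\big(2\lceil n/m\rceil-1+\pi\sqrt m\big)V^T.$$
Let $y=n^{1/3}$ and $m=\lceil y^2\rceil$. Then $\lceil n/m\rceil\le y+1$ and $\sqrt m\le y+1/(2y)$. The factor above is at most $(2+\pi)y+1+\pi/(2y)$, which is at most $6y$ for $y\ge2.1$. For $y<2.1$, the bound $M_i^T\le V^T$ gives the factor $n=y^3<6y$. ∎

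### C.2 Proof of Theorem 5.2

In (a) and (b), we keep the rounds $\theta_1\le\dots\le\theta_n$ from App. C.1.

**(a) Submodular valuations.** Define the game $w(C)=u\big(\bigcup_{j\in C}D_j^{\theta_j}\big)$, so that $0\le w\le V^T$. Write $C_{<i}=\{j\in C:j<i\}$, and define $C_{\le i}$ similarly.

For $i\notin C$, the data of $C$ in round $\theta_i$ include $D_j^{\theta_j}$ for every $j\in C_{<i}$. Submodularity gives
$$v^{\theta_i}(C\cup\{i\})-v^{\theta_i}(C)\le w(C_{<i}\cup\{i\})-w(C_{<i}).$$
By (3), and because $i$ belongs to a random coalition independently with probability $p$,
$$M_i^T\le\int_0^1\mathbb E_p\big[w(C_{\le i})-w(C_{<i})\big]\,\frac{dp}p.$$
The sum over $i$ telescopes. Since $w(\emptyset)=0$,
$$\sum_iM_i^T\le\int_0^1\mathbb E_p[w]\,\frac{dp}p\le V^T\int_0^1\frac{1-(1-p)^n}p\,dp=H_nV^T.$$

**(b) Approximately submodular valuations.** Let $\tilde u$ be the approximating valuation for round $T$, and mark its associated quantities with tildes. By (a), $\sum_i\tilde M_i^T\le H_n(1+\eta)V^T\le2H_nV^T$. For a block $B$ of size at most $m$ and any $t\le T$, (3) and the Cauchy–Schwarz inequality give
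$$\sum_{i\in B}\varphi_i(v^t-\tilde v^t)\le\eta V^T\int_0^1\mathbb E_p\Big|\sum_{i\in B}\chi_i\Big|\,d\mu(p)\le\pi\eta\sqrt m\,V^T.$$
Hence $\sum_{i\in B}\varphi_i^t\le\sum_{i\in B}\tilde M_i^T+\pi\eta\sqrt m\,V^T$. Using this in (6), with the same $f_i$ as in App. C.1, we obtain
$$\sum_iM_i^T\le\big(4H_n+2K\pi\eta\sqrt m+\pi\sqrt m\big)V^T.$$
Take $m=\lceil\eta n\rceil$. Then $K\le\lceil1/\eta\rceil\le2/\eta$ and $m\le\eta n+1$, which proves the claim.

**(c) Random order.** Identify each party with its batch. Condition on the set of parties who have joined by round $T$, and let $q$ be its size. This fixes $V^T$ and every $\varphi_i^T$, and we may assume $V^T>0$. If ties are broken at random, these parties arrive in a uniformly random order.

Let $N_k$ be the set of the first $k$ arrivals. Let $Y_k$ be party $i$'s Shapley value in the game restricted to $N_k$, with $Y_k=0$ if $i\notin N_k$. Then $M_i^T\le\max_kY_k$ and $Y_q=\varphi_i^T$. For $i\in N_k$, conditioning on the last party in the random-order form of the Shapley value gives the standard recursion
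$$Y_k=\frac{u(N_k)-u(N_k\setminus\{i\})}k+\frac1k\sum_{j\in N_k\setminus\{i\}}\varphi_i\big(u|_{N_k\setminus\{j\}}\big).$$
The first term is non-negative and the second equals $\mathbb E[Y_{k-1}\mid N_k,\dots,N_q]$. Thus $Y_q,Y_{q-1},\dots,Y_0$ is a non-negative supermartingale bounded by $V^T$.

Ville's maximal inequality gives $\Pr(\max_kY_k\ge\lambda)\le\varphi_i^T/\lambda$. Consequently,
$$\mathbb EM_i^T\le\int_0^{V^T}\min\{1,\varphi_i^T/\lambda\}\,d\lambda=\varphi_i^T\Big(1+\ln\frac{V^T}{\varphi_i^T}\Big),$$
read as $0$ when $\varphi_i^T=0$. The probability vector $(\varphi_i^T/V^T)_i$ has entropy at most $\ln n$. Summing over $i$ and removing the conditioning completes the proof. ∎

### C.3 Proof of Theorem 6.1

Let $g(M,A,V)=M+\varepsilon A(1-M/V)$ for $V>0$ and $0\le M,A\le V$. Its partial derivatives are
$$\partial_Mg=1-\varepsilon A/V>0,\qquad\partial_Ag=\varepsilon(1-M/V)\ge0,\qquad\partial_Vg=\varepsilon AM/V^2\ge0.$$
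So $g$ is non-decreasing in each argument, and strictly increasing in $A$ when $M<V$.

We have $0\le A_i^T\le M_i^T\le V^T$ and $V-g=(V-M)(1-\varepsilon A/V)\ge0$. These give the stated bounds on $r_i^T$. The bounds on the price then follow from Theorems 5.1 and 5.2. If $V^T=0$, all rewards up to round $T$ vanish, the hypotheses of F4 and F8 cannot hold, and the other conditions are immediate. Assume $V^T>0$.

- **F1 and F10.** We have $r_i^T\ge M_i^T\ge\varphi_i^T\ge0$.
- **F2.** In a superadditive game, every marginal contribution of $i$ is at least $v^T(\{i\})$. Hence so is $\varphi_i^T$.
- **F3.** We have $\varphi_i^t=\varphi_j^t$ for all $t\le T$, so the arguments of $g$ agree.
- **F4.** The difference $\varphi_i^t-\varphi_j^t$ is a combination, with positive coefficients, of the numbers $v^t(C\cup\{i\})-v^t(C\cup\{j\})$ for $C\subseteq N\setminus\{i,j\}$. Thus $M_i^T\ge M_j^T$ and $A_i^T>A_j^T$. Also $\varphi_j^t\le V^t/2$ for every $t\le T$, so $M_j^T<V^T$. Therefore $r_i^T\ge g(M_j^T,A_i^T,V^T)>r_j^T$.
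- **F5.** All $\varphi_i^t$ vanish, so $M_i^T=A_i^T=0$.
- **F6.** Since $0\le v^t\le v^T$, we have $v^t(C\cup\{i\})=v^t(C\cup\{j\})=0$ for all $C\subseteq N\setminus\{i,j\}$ and $t\le T$. Now apply F3.
- **F7.** Advancing leaves $v^t(C)$ unchanged when $i\notin C$ and cannot lower it when $i\in C$. Hence $\hat\varphi_i^t\ge\varphi_i^t$ for all $t$, and no argument of $g$ decreases.
- **F8.** If $\hat v^t\ne v^t$, some marginal contribution of $i$ strictly increases, so $\hat A_i^T>A_i^T$. For every $t\le T$,
$$\varphi_i^t\le\tfrac1n\,v^T(\{i\})+\big(1-\tfrac1n\big)V^T<V^T.$$
Thus $M_i^T<V^T\le\hat V^T$, and $\hat r_i^T\ge g(M_i^T,\hat A_i^T,\hat V^T)>g(M_i^T,A_i^T,\hat V^T)\ge r_i^T$.
- **F9.** Each of $M_i^T$, $A_i^T$ and $V^T$ is non-decreasing in $T$. ∎

## Appendix D: Proofs for Section 7

### D.1 Proof of Theorem 7.1

We use the following published result [19, Eqs. (1.8) and (2.5)]. For a standard two-sided Brownian motion $W$ and $\sigma>0$,
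$$\mathbb E\max_{y\in\mathbb R}\big(\sigma W(y)-y^2/2\big)=c_0\,\sigma^{4/3},\qquad c_0=0.99619\ldots \tag{7}$$

**The chain.** Put $a_j=1-j/(n+1)$ and
$$h_k(x)=\sum_{j=k}^n(x_j-a_j),\qquad1\le k\le n+1.$$
Let $\tau(x)$ be the smallest $k$ maximizing $h_k(x)$. Define $v^t(x)=\mathbf 1\{\tau(x)\le t\}$ for $0\le t\le n$, and take $T=n$.

The event $\tau\le t$ says that some $k\le t$ satisfies $h_k-h_{k'}\ge0$ for all $k'>t$. Each such difference is non-decreasing in $x$, so $v^t$ is monotone. Since $0<a_j<1$, we have $\tau(\emptyset)=n+1$ and $\tau(N)=1$. Hence $(v^t)$ is a chain of games with $V^n=1$.

**Its peaks.** Fix $p$, and let $d_k=\mathbb E_ph_k=\sum_{j\ge k}(p-a_j)$. Choose $k^*$ maximizing $d_k$. Pointwise,
$$\sum_iv^i(x)(x_i-p)=\sum_{i\ge\tau}(x_i-p)=h_\tau-d_\tau\ge\max_kh_k-d_{k^*}.$$
Since $M_i^n\ge\varphi_i(v^i)$, formula (3) yields
$$\sum_iM_i^n\ge\int_0^1\frac{J_n(p)}{p(1-p)}\,dp,\qquad J_n(p)\triangleq\mathbb E_p\max_k(h_k-h_{k^*})\ge0. \tag{8}$$

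**The limit.** We have $d_{k+1}-d_k=1-p-k/(n+1)$. It follows that $|k^*-(1-p)(n+1)|\le1$ and
$$d_{k^*+l}-d_{k^*}=-\frac{l^2}{2(n+1)}+O(|l|/n).$$
After its mean is subtracted, $h_{k^*+l}-h_{k^*}$ is a two-sided random walk in $l$ with step variance $\sigma^2=p(1-p)$. By Donsker's theorem,
$$n^{-1/3}\big(h_{k^*+\lfloor yn^{2/3}\rfloor}-h_{k^*}\big)\ \Rightarrow\ \sigma W(y)-y^2/2$$
on each interval $[-Y,Y]$. The maxima over this interval are non-negative and converge in distribution. Applying Fatou's lemma and then letting $Y\to\infty$, we obtain from (7)
$$\liminf_n\,n^{-1/3}J_n(p)\ge c_0\,(p(1-p))^{2/3}.$$
A second application of Fatou's lemma, now in (8), gives
$$\liminf_n\,n^{-1/3}\sum_iM_i^n\ge c_0\int_0^1(p(1-p))^{-1/3}dp=c_0\,\frac{\Gamma(2/3)^2}{\Gamma(4/3)}>2.04.\qquad∎$$

### D.2 Proofs of Theorems 7.3 to 7.5

The polynomial lower bounds come from one construction, in which each new arrival shifts credit to a different group of incumbents. Instances can always be padded to $n$ parties with useless ones.

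**Lemma D.1.** *Let $K,L,m$ be positive integers with $m\le4L^2$. There is a one-time, $(1/L)$-submodular instance with $Km+L$ parties, including disjoint groups $G_1,\dots,G_K$, such that $1\le V^t\le3$ in every round and*
$$\sum_{i\in G_\ell}\varphi_i^\ell\ge\frac{\sqrt m}{8L}\qquad(\ell=1,\dots,L),$$
*where group indices are read modulo $K$. There is also a superadditive one-time instance with $Km+L+1$ parties that satisfies the same inequalities.*

*Proof.* Each group has $m$ members, and all of $G=\bigcup_kG_k$ joins in round $0$. A further party $c_\ell$ joins in each round $\ell=1,\dots,L$. For a coalition $C$, let $\ell(C)$ be the largest $\ell$ with $c_\ell\in C$, or $0$ if there is none. Put $z_0=0$ and
$$z_\ell(C)=|C\cap G_\ell|-|C\cap G|/K\qquad(\ell\ge1).$$
With $\operatorname{clip}(z)=\max\{-1,\min\{1,z\}\}$, define
$$\tilde u(C)=\frac{|C\cap G|}{Km}+\frac{2\ell(C)}L,\qquad u(C)=\tilde u(C)+\frac1L\operatorname{clip}\Big(\frac{z_{\ell(C)}(C)}{2\sqrt m}\Big).$$

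*Validity.* Clearly $u(\emptyset)=0$. Adding a party $c_\ell$ either changes nothing, or raises $\tilde u$ by at least $2/L$ and lowers the clipped term by at most $2/L$. Adding a member of $G$ raises $\tilde u$ by $1/(Km)$ and lowers the clipped term by at most
$$\frac1{2LK\sqrt m}\le\frac1{Km}, \tag{9}$$
where we used $m\le4L^2$. So $u$ is monotone.

The function $\tilde u$ is an additive function plus a maximum of non-negative weights, so it is monotone and submodular. Also $|u-\tilde u|\le1/L$. Since $z_\ell(C)=0$ when $C\supseteq G$, we have $V^\ell=1+2\ell/L\in[1,3]$ for $0\le\ell\le L$.

For the superadditive instance, add a party who joins in round $0$. Give value $0$ to coalitions without this party, and keep the above values for coalitions with it. The new game is monotone, and of any two disjoint coalitions at least one has value $0$. It is therefore superadditive.

*Shapley values.* Fix $i\in G_\ell$, and let $C\subseteq N\setminus\{i\}$ contain each party independently with probability $p$. For $j\in G$, put $\beta_j=\mathbf 1\{j\in G_\ell\}-1/K$. Then $\sum_j\beta_j=0$ and $\sum_j\beta_j^2\le m$. Hence $z_\ell(C)$ has mean $-p\beta_i$ and variance at most $m/4$.

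By Chebyshev's inequality, $|z_\ell(C)+p\beta_i|\le\sqrt m$ with probability at least $3/4$. In that event, both $|z_\ell(C)|$ and $|z_\ell(C\cup\{i\})|$ are at most $\sqrt m+1\le2\sqrt m$, so no clipping occurs.

Independently, with probability at least $p^2$, the coalition $C$ contains $c_\ell$ and, in the superadditive instance, the added party. When both events occur, (9) gives
$$v^\ell(C\cup\{i\})-v^\ell(C)=\frac1{Km}+\frac{1-1/K}{2L\sqrt m}\ge\frac1{2L\sqrt m}.$$
All other marginal contributions are non-negative. By (3),
$$\varphi_i^\ell\ge\frac1{2L\sqrt m}\int_0^1\frac34p^2\,dp=\frac1{8L\sqrt m}.$$
Summing over the $m$ members of $G_\ell$ proves the lemma. ∎

**Proof of Theorem 7.3.**

(a) For $n\ge6$, use the superadditive instance with $K=L=\lfloor(n/6)^{1/3}\rfloor$ and $m=4K^2$. It has at most $6K^3\le n$ parties. The peaks of each group sum to at least $1/4$, and $V^L=3$. The price is therefore at least $K/12$.

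(b) Give every non-empty coalition value $1$. This valuation is submodular. The $k$th party to arrive has Shapley value $1/k$ on arrival, so the peaks sum to $H_n$.

(c) The logarithmic term follows from (b). For the other term, put $K=L=\lceil\max\{1/\eta,n^{1/3}\}\rceil$, so that
$$n/L\ge\tfrac12\min\{\eta n,n^{2/3}\}.$$
If $n/L<2$, that term is bounded by a constant and (b) suffices. Otherwise take $m=\lfloor n/L\rfloor-1$, which satisfies $n/(3L)\le m\le L^2$. The first instance of Lemma D.1 then has at most $n$ parties and is $\eta$-submodular. Its peaks sum to at least $\sqrt m/8$, so the price is at least $\sqrt m/24=\Omega(\min\{\sqrt{\eta n},n^{1/3}\})$. ∎

For the last two proofs, given an integer $q\ge1$, set
$$K=\big\lfloor(n/(6q^2))^{1/3}\big\rfloor,\qquad L=qK,\qquad m=4L^2. \tag{10}$$
If $K\ge1$, the superadditive instance of Lemma D.1 has at most $6q^2K^3\le n$ parties. Rounds $1,\dots,L$ split into $q$ *windows* $\{jK+1,\dots,(j+1)K\}$. In every window, each of the $K$ groups has total Shapley value at least $1/4$ in some round. If $K=0$, both claimed lower bounds are constants and hold trivially.

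**Proof of Theorem 7.4.** Use (10) with $q=\lceil\log_2(3n)\rceil$. We have $R^0\ge1$ and $R^L\le3n\le2^q$. Hence $R^{(j+1)K}\le2R^{jK}$ for some $j<q$.

During this window, $V^t\le3$ and $R^t\ge R^{jK}$. Each group therefore reaches a total reward of at least $R^{jK}/(12Q)$, and keeps it by F9. It follows that
$$\frac{K\,R^{jK}}{12Q}\le R^{(j+1)K}\le2R^{jK},$$
so $Q\ge K/24$.

For scheme (2), F10 gives $R^t\ge V^t$. Theorem 6.1 gives $r_i^t\le V^t$ and $R^t\le6(1+\varepsilon)n^{1/3}V^t$. Together with F10, these imply the claimed value of $Q$. ∎

**Proof of Theorem 7.5.** For the lower bound, use (10) with $q=s+1$ and divide all values by $3$. Some window contains no settlement. At its end, each group holds at least $1/12$, so the total reward is at least $K/12$.

For the upper bound, split $[0,\pi]$ into $s+1$ intervals of equal length. A *phase* is a maximal run of rounds in which the non-decreasing quantity $\Psi(v^t)$ stays in one interval. Give each party its highest Shapley value since the current phase began. This rule is online, satisfies F10, and lowers rewards only at the at most $s$ changes of phase.

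Sort the parties by their peak rounds within the current phase, and apply (6) with $f_0$ equal to the first game of that phase. For every integer $m\ge1$, this gives
$$R^t\le2\lceil n/m\rceil+\frac{\pi\sqrt m}{s+1}.$$
Choosing $m=\lceil(n(s+1))^{2/3}\rceil$ yields
$$R^t\le2+(2+\pi\sqrt2)\Big(\frac n{(s+1)^2}\Big)^{1/3}.\qquad∎$$
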